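# Causal Effect Identification under Networked Interference without Known Proxy Noise: Sharp Thresholds for Gaussian Noise and Exponential-Family Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent confounders in a network are usually seen only through noisy proxies. Chen et al. recover $d$ such confounders by assuming that, given the neighbors' proxies, they follow an exponential family with at least two varying sufficient statistics per coordinate. Their model fixes the noise law in advance. We ask how much variation is needed when the noise, additive and independent across units, must be learned too. We assume an injective, locally Lipschitz decoder and a connected latent space.

For isotropic Gaussian noise of unknown variance, $d+1$ varying statistics identify all networked effects, and $d$ do not in general. For Gaussian noise of unknown covariance, we assume locally independent coordinate statistics and that no nonzero combination of the statistics is bounded. Two models that fit the same data and each lack $\delta$ of the required $2d$ statistics then have noise covariances that differ in rank at most $\delta$. This bound is attained, and one missing statistic can reverse the sign of an effect. For unknown non-Gaussian noise, the sign can be reversed with none missing. The counterexamples use disjoint cliques, and disjoint pairs for spillover effects.

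## I. Introduction

Identifying causal effects among interacting units matters in agriculture, public health, and economics. Consider a pest-control program. Spraying one farm changes its own yield (a *main effect*) and the yields of adjacent farms (a *spillover effect*). Soil quality drives both spraying and yield, and it is recorded only by an imprecise test.

Chen et al. [1] handle such confounding by using the neighbors' proxies as auxiliary information. They model the latent confounder $U\in\mathbb R^d$, given these proxies, by an exponential family. If every coordinate has at least two sufficient statistics and all natural parameters vary, their Theorems 1–3 recover $U$ and the networked effects.

However, the noise law is not among the unknowns of their model, and their decoder uses a fixed variance. This matters because known Gaussian noise can be removed by deconvolution, without help from the neighbors. For effect identification, the question is therefore whether the neighbors reveal the noise, and how much variation this takes.

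We answer this question under the regularity conditions of Section III. Our contributions are the following.

- **Unknown variance.** For isotropic Gaussian noise, any $d+1$ varying statistics identify the effects, with no factorization over coordinates (Theorem 1).
- **Unknown covariance.** For Gaussian noise and statistics with no bounded combination, each missing statistic leaves at most one dimension of the covariance undetermined (Theorem 2). Two per coordinate therefore suffice. For the quadratic and ReLU statistics implemented in [1], bounded combinations are allowed (Theorem 3).
- **Matching lower bounds.** On disjoint cliques, neither threshold can be lowered and the dimension count is attained. With unknown non-Gaussian noise, the hypotheses of [1, Theorem 1] do not determine even the sign of an effect (Theorem 4).

## II. Related Works

**Causal Inference with Latent Confounders** often relies on proxies. Effects can be restored when the measurement mechanism is known [2], or from two proxies under exclusion and completeness conditions [3]. In networks, other units can supply such negative controls [4]. The work [1] combines proxies with the exposure model of [5]. *In contrast*, we keep the prior of [1] and ask what it reveals about an unknown measurement mechanism.

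**Identifiable Representation Learning** with exponential-family priors was developed for variational autoencoders in [6] and extended to ReLU interactions in [7]. There the noise is known, and two statistics per coordinate serve to separate the coordinates. Lachapelle et al. [8, App. A.4.1] learn an isotropic variance when there are more proxies than latent variables. Ni [9] identifies a diagonal noise covariance for linear decoders under rank conditions. *In contrast*, Theorem 1 includes equal dimensions, and Theorem 2 allows a full covariance and a nonlinear decoder.

**Deconvolution with Unknown Noise** is known to fail in linear Gaussian models [10]. Schennach and Hu [11] describe the exceptional cases of scalar nonlinear regression. Gassiat et al. [12] identify arbitrary noise for dependent signals with lighter-than-Gaussian tails. Hälvä et al. [13] allow heavier tails, but assume that no projection of the signal has a Gaussian summand. For Gaussian noise, that assumption already determines the covariance. *In contrast*, we assume neither condition, and we bound the ambiguity that remains.

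We borrow three ideas. The use of Hadamard factorization goes back to Cramér [14], and the cancellation of zeros in Appendix C follows [12]. Moving Gaussian variance between signal and noise is the classical obstruction in [10].

## III. Notations, Assumptions, Estimands

Unit $j$ of a finite network has a nonempty set of neighbors $\mathcal N_j$, a latent confounder $U_j$, a proxy $X_j\in\mathbb R^m$, a treatment $T_j\in\{0,1\}$, and an outcome $Y_j$. Its exposure $Z_j$ is the treated fraction of its neighbors. Its potential outcomes $Y_j(t,z)$ are integrable. The **goal** is to identify

$$\psi_j(t,z)=\mathbb E[Y_j(t,z)],\qquad \mu_j(t,z,X_j,X_{\mathcal N_j})=\mathbb E[Y_j(t,z)\mid X_j,X_{\mathcal N_j}].$$

**Definition 1 (Effects).** Let $\psi$ be the average of the $\psi_j$. The main effect is $\psi(1,0)-\psi(0,0)$, the spillover effect is $\psi(0,1)-\psi(0,0)$, and the total effect is $\psi(1,1)-\psi(0,0)$.

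**Definition 2 (Identification).** Two models are *equivalent* if they give the same joint law to all proxies, treatments, and outcomes. A quantity is *identified* in a class if equivalent models in the class agree on it. The two models may have different latent dimensions.

**Assumption 1 (Causal Model).** For every unit, $Y_j=Y_j(T_j,Z_j)$. Given $(U_j,U_{\mathcal N_j})$, each $Y_j(t,z)$ is independent of $(T_j,Z_j)$, and each attainable pair $(t,z)$ has positive probability.

This assumption adjusts for whole latent vectors, so the three confounder roles of [1] need not be separated.

**Assumption 2 (Proxies).** The $U_j$ take values in a connected open set $\mathcal U\subseteq\mathbb R^d$, and $X_j=f(U_j)+\epsilon_j$ with $f$ injective and locally Lipschitz. The $\epsilon_j$ are i.i.d. and independent of all confounders, treatments, and potential outcomes.

*Gaussian noise* means $\epsilon_j\sim\mathsf N(0,\Sigma)$ with $\Sigma\succ0$. The remaining assumptions are needed at only one unit $i$, fixed throughout. Write $X_{\mathcal N}=X_{\mathcal N_i}\in\mathbb R^D$.

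**Assumption 3 (Neighbor Prior).** For every $x\in\mathbb R^D$, the density of $U_i$ given $X_{\mathcal N}=x$ is

$$p(u\mid x)=\frac{\mathcal Q(u)}{\mathcal C(x)}\exp\big[\mathbf T(u)^\top\lambda(x)\big].$$

Here $\mathcal Q>0$, $\mathbf T:\mathcal U\to\mathbb R^k$, and $\lambda:\mathbb R^D\to\mathbb R^k$ are continuous. Neither $\mathbf T$ nor $\lambda$ has its range in an affine hyperplane.

The condition on $\lambda$ is Condition (4) of [1, Theorem 1]. The condition on $\mathbf T$ discards redundant statistics. Thus $k$ counts the statistics whose parameters the neighbors move.

**Assumption 4 (Coordinate Statistics).** We have

$$\mathbf T(u)=\big(\mathbf T_1(u_{(1)}),\dots,\mathbf T_d(u_{(d)}),\mathbf T_{MLP}(u)\big),$$

where $\mathbf T_{MLP}$ is a finite ReLU network, possibly empty. Each $\mathbf T_l$ is $C^1$ and has $k_l\ge0$ components. These components and the constant function are linearly independent on every open interval.

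The last condition is a version of [6, Theorem 1(iii)]. We call $(k_1,\dots,k_d)$ the *pattern* and define its *deficiency* by

$$\delta=\sum_{l=1}^d\max(2-k_l,0).$$

The requirement of [1] is $\delta=0$.

**Assumption 5 (No Bounded Statistic).** For every $c\ne0$, the function $c^\top\mathbf T$ is unbounded on $\mathcal U$.

## IV. Noise Identifiability Enables Networked Effect Identification

We first reduce effect identification to noise identification. We then treat an unknown variance (Theorem 1) and an unknown covariance (Theorems 2 and 3). The reduction is a standard deconvolution argument.

**Proposition 1.** *Equivalent models that satisfy Assumptions 1 and 2 with the same Gaussian noise have the same $\psi_j$ and, almost everywhere, the same $\mu_j$.*

Appendix A contains the proof.

**Theorem 1.** *Suppose a model satisfies Assumptions 2 and 3 with noise $\mathsf N(0,\Sigma)$ and $k\ge d+1$. Then no model satisfying Assumption 2 with noise $\mathsf N(0,\Sigma')$, $\Sigma'\succ\Sigma$, gives the same law to $(X_i,X_{\mathcal N})$.*

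*Consequently, $\sigma$ and all $\psi_j,\mu_j$ are identified among the models that satisfy Assumptions 1–3 with $k\ge d+1$ and noise $\mathsf N(0,\sigma^2I)$.*

Appendix B contains the proof.

For isotropic noise, the case beyond [8] is $m=d$, and it does occur. Give a pair of units the normal-conditionals density [15] proportional to $\exp[-(u_1^2+u_2^2+u_1^2u_2^2-u_1u_2)/2]$, with $f(u)=u$ and $\sigma=1$. Assumption 3 then holds at both units, with $\mathbf T(u)=(u,1)/(2+u^2)$ and $\lambda(x)=(x,x^2)/2$.

A full covariance is harder, because each model may have more noise than the other in some directions. The next theorem is our main result.

**Theorem 2.** *Suppose two models satisfy Assumptions 2–5, with Gaussian noise covariances $\Sigma,\Sigma'$ and deficiencies $\delta,\delta'$. If they give the same law to $(X_i,X_{\mathcal N})$, then*

$$\operatorname{rank}(\Sigma-\Sigma')\le\frac{\delta+\delta'}{2}.$$

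*Consequently, $\Sigma$ and all $\psi_j,\mu_j$ are identified among the models that satisfy Assumptions 1–5 with Gaussian noise and $\delta=0$.*

Appendix C contains the proof.

**Discussion on assumptions:** Assumption 5 is not made in [1]. Without a ReLU part, it holds for polynomial statistics on $\mathbb R^d$, and for the gamma, beta, and inverse Gaussian statistics on their usual supports. A ReLU part can violate it. For the statistics implemented in [1], it can be dropped.

**Theorem 3.** *Suppose two models satisfy Assumptions 2 and 3 with Gaussian noise. Suppose each has $\mathcal U=\mathbb R^d$ and $\mathbf T(u)=\big((u_{(l)},u_{(l)}^2)_{l\le d},\mathbf T_{MLP}(u)\big)$, for its own $d$ and its own finite ReLU network. If they give the same law to $(X_i,X_{\mathcal N})$, then $\Sigma=\Sigma'$. Under Assumption 1, all $\psi_j,\mu_j$ are therefore identified in this class.*

Appendix D contains the proof.

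## V. Lower Bounds

We now show that the thresholds cannot be improved. Fix $\gamma>0$. A pair of models is *sign-reversing* if its main and total effects equal $-\gamma$ in the first model and $+\gamma$ in the second.

**Theorem 4.** *Let $d,r\ge1$, and let the network consist of any number of disjoint cliques of size $r+1$. In each case below there are two equivalent models that satisfy Assumptions 1–5 at every unit.*

*(a) For any pattern and a suitable $m$, both have that pattern and Gaussian noise, and $\operatorname{rank}(\Sigma-\Sigma')=\delta$.*

*(b) For any pattern with $\delta\ge1$ and a suitable $m$, both have that pattern and Gaussian noise, and the pair is sign-reversing.*

*(c) Both have $k=m=d$, their noises are $\mathsf N(0,2I)$ and $\mathsf N(0,I)$, and the pair is sign-reversing.*

*(d) Both have $m=k=2d$, statistics $(u_{(l)},u_{(l)}^2)_{l\le d}$, and a linear decoder, and the pair is sign-reversing. Both satisfy the hypotheses of [1, Theorem 1] with an empty ReLU part. Each noise has a smooth positive density and can be taken arbitrarily close in total variation to some Gaussian law.*

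*For $r=1$, parts (b)–(d) also hold with the spillover effect in place of the main effect.*

In (b)–(d), every estimator has expected absolute error at least $\gamma$ in one of the two models, however large the network. This does not contradict [1], where the noise is fixed. It shows that the noise cannot be left free there.

We build the two models $\mathcal M,\mathcal M'$ from a proxy module and a treatment and outcome module. Different cliques are independent copies.

### A. Proxy Module

Each latent coordinate has its own block of proxies, and the blocks are independent. Within a block, $B,\eta_j,G_j,\xi_j,W_j$ are independent standard normal variables, with $B$ shared by the clique.

- **Block P**, for $k_l\ge2$. In both models, $U_j=B$, $f(u)=(u,u^2,\dots,u^{k_l})$, and the noise is $\mathsf N(0,I)$.
- **Block S**, for $k_l=0$. In both models $U_j=\eta_j$. Model $\mathcal M$ has $f(u)=(u,0)$ and noise $\mathsf N(0,\operatorname{diag}(1,2))$. Model $\mathcal M'$ has $f(u)=(0,u)$ and noise $\mathsf N(0,\operatorname{diag}(2,1))$.
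- **Block G$_\rho$**, for $k_l=\rho\in\{0,1\}$. Here $f(u)=u$ and
$$U_j=\rho B+\eta_j,\qquad U_j'=U_j+G_j,\qquad \epsilon_j'=\xi_j,\qquad \epsilon_j=G_j+\xi_j.$$
- **Block H**, for $k_l=2$. The confounders are those of G$_1$, and $f(u)=(u,0)$. For a constant $0<\kappa<1$,
$$\epsilon_j'=\big(\xi_j\sqrt{1+\kappa\cos W_j},\;W_j\big),\qquad \epsilon_j=(G_j,0)+\epsilon_j'.$$

In Block H, each measurement comes with a reading that reveals its precision. These readings move the conditional variance of the confounder, but they do not reveal how much of $X_j$ is noise.

### B. Treatment and Outcome Module

Pick one coordinate built from G$_\rho$ or H, and let $U,U'\in\mathbb R^{r+1}$ list its values over a clique. Put

$$\Omega=\big((I+\rho\mathbf 1\mathbf 1^\top)^{-1}+I\big)^{-1},\qquad \ell=\Omega^{-1/2}U,\qquad \ell'=\Omega^{1/2}U',$$

with $\rho=1$ for Block H. These matrices commute with permutations. Hence $\ell_j$ and $\ell'_j$ are fixed linear functions of unit $j$'s confounder and its neighbors' average.

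For independent $L\sim\mathsf N(b,1)$ and $e\sim\mathsf N(0,1)$, let $q(\cdot\mid b,t)$ be the quantile function of $L$ given $\mathbf 1\{L+e>0\}=t$. Take fresh independent variables $e_j\sim\mathsf N(0,1)$ and $\theta_j\sim\mathrm{Unif}(0,1)$, and define

$$\begin{aligned}
\mathcal M:&\quad T_j=\mathbf 1\{\ell_j+e_j>0\},& Y_j(t,z)&=\ell_j-\gamma_0t,\\
\mathcal M':&\quad T_j=\mathbf 1\{\ell'_j+\sqrt2\,e_j>0\},& Y_j(t,z)&=q(\theta_j\mid\ell'_j,t)-\gamma_0t.
\end{aligned}$$

Each model uses the same mechanism at every unit, with independent disturbances. The chosen coordinate has the shared role $u^c$ of [1]. Appendix E chooses $\gamma_0$ and verifies the theorem.

## VI. Conclusion

Under the stated assumptions, neighbor variation can replace knowledge of Gaussian proxy noise. An unknown variance requires $d+1$ statistics in the worst case. An unknown covariance requires two per coordinate, so the count that [1] uses to separate coordinates is also the exact threshold for identifying effects. For unknown non-Gaussian noise, that count is insufficient.

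We have not proved Theorem 2 without Assumption 5, apart from the case covered by Theorem 3. Our positive results concern population laws and give no estimation rates.

## Appendix A: Proof of Proposition 1 and Two Lemmas

**Proof of Proposition 1.** Let $S$ collect $f(U_{j'})$ over unit $j$ and its neighbors. Dividing by the characteristic function of the noise determines the law of $(S,T_j,Z_j,Y_j)$. Since $f$ is injective, Assumption 1 gives

$$\mathbb E[Y_j(t,z)\mid S]=\mathbb E[Y_j\mid S,T_j=t,Z_j=z].$$

The mean of this function of $S$ is $\psi_j$. By independence of the noise, its conditional mean given $(X_j,X_{\mathcal N_j})$ is $\mu_j$. Both are determined. ∎

Let $\mathcal E$ be the class of positive functions on $\mathbb R^D$ that extend to entire functions bounded by $Ce^{C|z|^2}$ for some $C$.

**Lemma 1.** *Let $g,\tilde g\in\mathcal E$. Suppose that for all real $x,w$, the functions $t\mapsto g(x+tw)$ and $t\mapsto\tilde g(x+tw)$ have the same complex zeros, with multiplicity. Then $\log(g/\tilde g)$ is a polynomial of degree at most two.*

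*Proof.* By Hadamard's factorization theorem, two entire functions of one variable, of order at most two and with the same zeros, differ by a factor $e^{P}$ with $\deg P\le2$. So all third directional derivatives of the smooth function $\log(g/\tilde g)$ vanish. ∎

For $\Gamma\succ0$, a *$\Gamma$-mixture* is the convolution of the $\mathsf N(0,\Gamma)$ density with a finite nonzero positive measure. Such a function $g$ is bounded on $\mathbb R^D$ and satisfies $|g(x+\mathrm iy)|\le g(x)e^{y^\top\Gamma^{-1}y/2}$, so $g\in\mathcal E$. Restricting the mixing measure to a ball gives

$$-\tfrac12x^\top\Gamma^{-1}x-C(1+|x|)\le\log g(x)\le C.\tag{1}$$

**Lemma 2.** *Let $\mathcal V$ be a connected open set. Let $\tau:\mathcal V\to\mathbb R^k$ and $\lambda:\mathbb R^D\to\mathbb R^k$ be continuous, with $\tau(\mathcal V)$ in no affine hyperplane. Suppose that for a function $h$ and all $v$ in a dense set $\mathcal V_0$, the function $he^{\tau(v)^\top\lambda}$ agrees almost everywhere with a $\Gamma$-mixture $g_v$. Then:*

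1. *$\lambda$ is a polynomial of degree at most two;*
2. *the Hessian of $\tau(v)^\top\lambda(x)$ in $x$ is bounded over $v\in\mathcal V$;*
3. *$h$ agrees almost everywhere with a member of $\mathcal E$.*

*Proof.* Choose $v_0,\dots,v_k\in\mathcal V_0$ with affinely independent images. Write $\tau(v)=\sum_ac_a(v)\tau(v_a)$, where the $c_a$ are continuous and sum to one. For $v\in\mathcal V_0$, continuity gives $\log g_v=\sum_ac_a(v)\log g_{v_a}$ on all of $\mathbb R^D$.

Restrict to a real line $x+tw$ and differentiate in $t$. The resulting identity between logarithmic derivatives extends meromorphically to $t\in\mathbb C$. Taking residues at a point $t_0$ gives

$$n_v=\sum_ac_a(v)\,n_{v_a},$$

where $n_v$ is the order of vanishing of $g_v(x+tw)$ at $t_0$. The right side is continuous on the connected set $\mathcal V$ and is an integer on a dense subset. It is therefore constant.

By Lemma 1, $\log(g_v/g_{v_0})=(\tau(v)-\tau(v_0))^\top\lambda$ has degree at most two. Taking $v=v_1,\dots,v_k$ proves the first claim. By (1), the Hessian of this polynomial lies between $-\Gamma^{-1}$ and $\Gamma^{-1}$. This bound extends to all $v$ by continuity and proves the second claim. Finally, $h=g_{v_0}e^{-\tau(v_0)^\top\lambda}$ almost everywhere. ∎

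Under Assumptions 2 and 3 with Gaussian noise, $(U_i,X_{\mathcal N})$ has density

$$\mathcal Q(u)\,h(x)\,e^{\mathbf T(u)^\top\lambda(x)},\qquad h=p_{X_{\mathcal N}}/\mathcal C.\tag{2}$$

Given $U_i$, the density of $X_{\mathcal N}$ is an $(I\otimes\Sigma)$-mixture. So Lemma 2 applies with $\tau=\mathbf T$, and we take $h\in\mathcal E$.

## Appendix B: Proof of Theorem 1

Suppose such a second model exists, and put $S=f(U_i)$. Dividing characteristic functions gives

$$(S,X_{\mathcal N})\overset{d}{=}\big(f'(U_i')+G,\;X'_{\mathcal N}\big),$$

where $G\sim\mathsf N(0,\Sigma'-\Sigma)$ is independent of the other variables. Hence $(S,X_{\mathcal N})$ has a smooth positive density $p(s,x)$. It is a $(\Sigma'-\Sigma)$-mixture in $s$ for each $x$, and an $(I\otimes\Sigma')$-mixture in $x$ for each $s$.

In particular, $f(\mathcal U)$ has full measure in $\mathbb R^m$. Since $f$ is locally Lipschitz, this forces $m\le d$.

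Because $f$ is injective, conditioning on $S$ is the same as conditioning on $U_i$. By (2), $p(f(u),\cdot)$ is proportional to $he^{\mathbf T(u)^\top\lambda}$ for almost every $u$. Fix one such $u_0$, put $s_0=f(u_0)$, and define

$$F(s,x)=\log\frac{p(s,x)\,p(s_0,0)}{p(s,0)\,p(s_0,x)}.$$

By continuity, $F(f(u),x)=(\mathbf T(u)-\mathbf T(u_0))^\top(\lambda(x)-\lambda(0))$ for all $u,x$.

Choose $x_1,\dots,x_k$ such that the vectors $\lambda(x_a)-\lambda(0)$ form a basis. Solving the resulting linear system gives $\mathbf T(u)-\mathbf T(u_0)=\tau(f(u))$, where the components of $\tau$ are linear combinations of the continuous functions $F(\cdot,x_a)$. Since $f(\mathcal U)$ is dense,

$$F(s,x)=\tau(s)^\top(\lambda(x)-\lambda(0))\quad\text{for all }s,x.$$

Apply Lemma 2 twice: to the family $p(s_0,\cdot)e^{F(s,\cdot)}$ indexed by $s$, and to the family $p(\cdot,0)e^{F(\cdot,x)}$ indexed by $x$. It follows that $\lambda$ and $\tau$ have degree at most two, and that $\nabla_x^2F$ and $\nabla_s^2F$ are bounded.

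Bounded polynomials are constant. The first Hessian vanishes at $s=s_0$ and the second at $x=0$, so both vanish identically. Thus $F(s,x)=(s-s_0)^\top Ax$ for a matrix $A$.

The functions $F(\cdot,x)$ therefore span a space of dimension at most $m$. By Assumption 3, that dimension is $k$. So $k\le m\le d$, a contradiction.

For isotropic noise with $\sigma\ne\sigma'$, apply this to the model with the smaller variance. Proposition 1 then identifies the effects. ∎

## Appendix C: Proof of Theorem 2

**Step 1: the natural parameters are affine.** By Lemma 2, each entry of the Hessian of $\mathbf T(u)^\top\lambda(x)$ in $x$ is a bounded linear combination of the statistics. Assumption 5 makes its coefficients zero. So $\lambda(x)=\lambda(0)+Ax$, and $A$ has rank $k$ by Assumption 3.

Put $\pi=p(\cdot\mid0)$ and $a(u)=A^\top\mathbf T(u)\in\mathbb R^D$. After rescaling $h$, the density (2) becomes $\pi(u)h(x)e^{a(u)^\top x}$. Primes denote the same objects for the second model.

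**Step 2: reduction to one Gaussian identity.** For $\xi\in\mathbb R^m$ and $z\in\mathbb C^D$, define

$$K(\xi,z)=\int e^{\mathrm i\xi^\top f(u)+z^\top a(u)}\pi(u)\,du.$$

For every real $x$ we have $K(0,x)=\mathcal C(x)/\mathcal C(0)<\infty$, so $K$ is entire in $z$. Equality of the observed laws and analytic continuation give

$$h(z)K(\xi,z)=e^{-\xi^\top(\Sigma'-\Sigma)\xi/2}\,h'(z)K'(\xi,z).\tag{3}$$

Fix $z$. The complex measure $e^{z^\top a(u)}\pi(u)\,du$ is nonzero, and so is its image under the injective map $f$. Hence $K(\xi,z)\neq0$ for some $\xi$.

By (3), along any line $x+tw$, $t\in\mathbb C$, the function $h$ therefore vanishes at each point to at least the order of $h'$. The converse holds by symmetry. Also $h(0)=h'(0)$, by (3) at $\xi=0$, $z=0$. Lemma 1 gives

$$\log(h/h')(x)=b^\top x-\tfrac12x^\top Rx$$

for a real vector $b$ and a real symmetric matrix $R$.

Let $U\sim\pi$ and $U'\sim\pi'$. Put

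$$V=\big(f(U),a(U)\big),\qquad V'=\big(f'(U'),a'(U')-b\big),\qquad \Delta=\begin{pmatrix}\Sigma'-\Sigma&0\\0&R\end{pmatrix}.$$

Evaluating (3) at imaginary $z$ yields

$$\mathbb E\,e^{\mathrm i\omega^\top V}=e^{-\omega^\top\Delta\omega/2}\;\mathbb E\,e^{\mathrm i\omega^\top V'}\qquad(\omega\in\mathbb R^{m+D}).\tag{4}$$

Let $n_+$ and $n_-$ count the positive and negative eigenvalues of $\Delta$. Steps 3 and 4 prove

$$\operatorname{rank}R\ge2n_+-\delta.\tag{5}$$

We may assume $n_+\ge1$, since (5) is otherwise trivial.

**Step 3: positive directions require latent dimensions.** Let $P$ be the orthogonal projection onto the span $E_+$ of the eigenvectors of $\Delta$ with positive eigenvalue. Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto $\ker R$.

Restrict (4) to $\omega\in E_+\oplus(\{0\}\times\ker R)$. This gives

$$\big(PV,\ \Pi a(U)\big)\overset d=\big(PV'+G,\ \Pi(a'(U')-b)\big),\tag{6}$$

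where $G$ is a nondegenerate Gaussian on $E_+$, independent of $U'$. Conditioning on $U'$ shows that the law (6) gives probability zero to any Borel set whose sections in $E_+$ are all Lebesgue null.

By Assumption 4, $\mathbf T$ is $C^1$ on a nonempty open subset of $\mathcal U$. Choose a point of this subset where the Jacobian of $\Pi a$ has maximal rank, and call that rank $d-n$. The rank is constant on a ball $O$ around the point. By the constant rank theorem, every nonempty level set of $\Pi a$ in $O$ is a $C^1$ manifold of dimension $n$.

Consider the $\sigma$-compact set

$$\big\{\big(P(f(u),a(u)),\ \Pi a(u)\big):u\in O\big\}.$$

It has probability at least $\pi(O)>0$ under (6). Each of its sections in $E_+$ is a locally Lipschitz image of an $n$-dimensional manifold, or is empty. If $n<n_+$, all sections are null, which is impossible. Hence $n\ge n_+$.

**Step 4: latent dimensions require rank in $R$.** Fix one of these level manifolds, $M$. The set $a(M)$ lies in a translate of $(\ker R)^\perp$. Since $A^\top$ is injective, the affine hull of $\mathbf T(M)$ has dimension at most $\operatorname{rank}R$.

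At a point of $M$, the tangent space projects isomorphically onto some set $J$ of $n$ coordinates. By the inverse function theorem, the projection of $M$ onto these coordinates contains an open box. If $\sum_{l\in J}c_l^\top\mathbf T_l(u_{(l)})$ is constant on $M$, then each summand is constant on an interval. Assumption 4 then gives $c_l=0$ for every $l\in J$.

So the affine hull of $\mathbf T(M)$ has dimension at least

$$\sum_{l\in J}k_l\ \ge\ 2n-\delta\ \ge\ 2n_+-\delta.$$

This proves (5).

**Step 5: the count.** Exchanging the two models replaces $\Delta$ by $-\Delta$, so $\operatorname{rank}R\ge2n_--\delta'$ as well. Averaging this with (5) gives

$$\operatorname{rank}R\ \ge\ n_++n_--\frac{\delta+\delta'}2\ =\ \operatorname{rank}(\Sigma'-\Sigma)+\operatorname{rank}R-\frac{\delta+\delta'}2.$$

Cancelling $\operatorname{rank}R$ proves the bound. If $\delta=\delta'=0$, then $\Sigma=\Sigma'$ and Proposition 1 applies. ∎

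## Appendix D: Proof of Theorem 3

By Lemma 2,

$$p(u\mid x)\propto\pi(u)\exp\big[a(u)^\top x-x^\top H(u)x\big],$$

where $\pi=p(\cdot\mid0)$, the entries of $a$ and $H$ are linear combinations of the statistics, and $H$ is bounded. Normalizability for every $x$ gives $\int\pi e^{c|a|}<\infty$ for every $c$. By dominated convergence, $p(\cdot\mid x)$ is continuous in $x$ in total variation. The same holds in the second model. So the two conditional laws of $X_i$ given $X_{\mathcal N}=x$ agree for every $x$.

A bounded combination of the statistics contains no square $u_{(l)}^2$, because along the $l$-th axis all other statistics grow at most linearly. Hence the $d$ components of $\lambda$ that multiply the squares are affine. Their linear parts are independent by Assumption 3, so there is a vector $w$ at which they all equal $-1$. Then

$$p(u\mid tw)\propto\pi(u)\exp\big[-t|u|^2+t\,g(u)-t^2b(u)\big],$$

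where $g$ and $b$ are continuous and affine on finitely many polyhedra, and $b$ is bounded.

A bounded affine function attains its minimum on a closed polyhedron. So $b$ attains its minimum at some $u_*$, and we may assume $b(u_*)=0$. Since $b$ is Lipschitz, the ball of radius $1/t$ around $u_*$ has unnormalized mass at least $ct^{-d}e^{-Ct}$ for $t\ge1$. Outside a sufficiently large fixed ball we have $|u|^2-g(u)\ge C+1$, so the unnormalized mass there is at most $e^{-(C+1)t}$.

Along a sequence $t\to\infty$, the conditional law of $f(U_i)$ therefore converges to a compactly supported law $\nu$. By Lévy's continuity theorem, the conditional law of $f'(U_i')$ converges to a law $\nu'$ with

$$\nu*\mathsf N(0,\Sigma)=\nu'*\mathsf N(0,\Sigma').$$

Evaluate the logarithmic moment generating functions at $s\xi$, divide by $s^2$, and let $s\to\infty$. The left side tends to $\xi^\top\Sigma\xi/2$. The right side has lower limit at least $\xi^\top\Sigma'\xi/2$, since $\nu'$ gives some ball positive mass. Thus $\Sigma'\preceq\Sigma$. Symmetry gives equality, and Proposition 1 completes the proof. ∎

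## Appendix E: Proof of Theorem 4

**The blocks.** Each block gives the proxies the same law in both models. We check Assumption 3 at an arbitrary unit.

- In Block P, the conditional density is proportional to $\exp[-u^2/2-r|f(u)|^2/2+f(u)^\top\sum_jx_j]$. So $\mathbf T=f$, and $\lambda$ is onto $\mathbb R^{k_l}$.
- In Blocks S and G$_0$, the confounder is independent of the neighbors' proxies.
- In Block G$_1$, the confounder is conditionally normal in both models, with mean $\sum_jx_j/(r+3)$ and constant variance. So $\mathbf T(u)=u$.
- In Block H, write the neighbors' proxies as $(x_j,w_j)$. Put $s_j=3+\kappa\cos w_j$ and $v=(1+\sum_js_j^{-1})^{-1}$. The confounder is conditionally normal with mean $v\sum_jx_j/s_j$. Its variance is $v+1$ in $\mathcal M$ and $v+2$ in $\mathcal M'$. So $\mathbf T(u)=(u,u^2)$, and the range of $\lambda$ contains an open subset of $\mathbb R^2$.

Different blocks use disjoint proxies, so Assumption 3 holds for any product of blocks. The statistics are distinct nonconstant monomials, which gives Assumptions 4 and 5. Assumption 2 holds by construction.

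In Block H, the noise has exponential moments of all orders. Its characteristic function is thus real analytic and vanishes only on a null set. This is Condition (1) of [1, Theorem 1]. Conditions (2) and (3) hold for an injective linear decoder and statistics $(u,u^2)$, and Condition (4) was just checked. As $\kappa\to0$, each noise density converges pointwise to a Gaussian density, and hence in total variation.

**Part (a).** Use P, G$_1$, and S for coordinates with $k_l\ge2$, $k_l=1$, and $k_l=0$. They contribute $0$, $1$, and $2$ to $\operatorname{rank}(\Sigma-\Sigma')$, for a total of $\delta$. Take independent fair coins as treatments and zero as every outcome.

**Parts (b)–(d).** For (b), use G$_{k_l}$ at one deficient coordinate and the blocks of (a) elsewhere. For (c), use G$_1$ at every coordinate. For (d), use H at every coordinate. Attach the treatment and outcome module to a G or H coordinate.

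Assumption 1 holds in both models. Indeed, the disturbances are independent, and every treatment vector has positive probability given the confounders.

To prove equivalence, note that $U\mid U'\sim\mathsf N(\Omega U',\Omega)$. Hence

$$\ell\mid U'\sim\mathsf N(\ell',I).$$

Given $U'$, the pairs $(T_j,\ell_j)$ of $\mathcal M$ are therefore independent across units. Moreover, $T_j=1$ with probability $\Phi(\ell_j'/\sqrt2)$, where $\Phi$ is the standard normal distribution function. By the definition of $q$, these pairs have the same conditional joint law as the pairs $(T_j,q(\theta_j\mid\ell_j',T_j))$ of $\mathcal M'$.

So $(U',T,Y)$ has the same law in both models. In both, $X_j=f(U_j')+\epsilon_j'$ on this block, with $\epsilon'$ independent of $(U',T,Y)$. The other blocks are independent of these variables. The models are therefore equivalent.

It remains to compute the effects. With $\phi=\Phi'$, the difference between the means of $q(\theta_j\mid b,1)$ and $q(\theta_j\mid b,0)$ is

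$$\beta(b)=\frac{\phi(b/\sqrt2)}{\sqrt2\,\Phi(b/\sqrt2)\,\Phi(-b/\sqrt2)}.$$

This function is positive and grows at most linearly. Set $\gamma_0=\frac12\mathbb E\,\beta(\ell_j')\in(0,\infty)$. The main and total effects then equal $-\gamma_0$ in $\mathcal M$ and $+\gamma_0$ in $\mathcal M'$. Multiplying all outcomes by $\gamma/\gamma_0$ gives the claim.

Finally, let $r=1$ and let $\bar j$ be the partner of $j$, so that $Z_j=T_{\bar j}$. Use the outcomes $\ell_{\bar j}-\gamma_0z$ in $\mathcal M$ and $q(\theta_j\mid\ell'_{\bar j},z)-\gamma_0z$ in $\mathcal M'$. In law, this only swaps the two observed outcomes, so the models remain equivalent. After the same rescaling, the spillover and total effects are $-\gamma$ and $+\gamma$. ∎
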